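\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}

\begin{document}

\title{When Does Knightian Uncertainty Stabilize Multidimensional Stopping Problems with Convex Payoffs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when drift ambiguity makes a $d$-dimensional Brownian motion, $d\ge2$, recurrent or stationary under the worst case feedback of a discounted stopping problem, the feedback being followed for all times. The drift distortion ranges over a convex body $\Theta$ with the origin in its interior. Payoffs are nonnegative, convex, coercive and of polynomial growth. The worst case diffusion is recurrent for all such payoffs if and only if $\Theta$ is symmetric about the origin ($d=2$) or an ellipsoid centered at the origin ($d\geq3$). Centered ellipsoids always produce a stationary distribution. For every set outside this classification, including the cube when $d\ge3$, a piecewise linear payoff sends the worst case diffusion to infinity at linear speed. A positively homogeneous payoff produces a stationary distribution for every $\Theta$ if and only if it is differentiable away from the origin. For symmetric planar $\Theta$ we compute a critical discount rate, below which all homogeneous payoffs produce a stationary distribution and above which some do not. For the square $[-\kappa,\kappa]^2$ it equals $4\kappa^2$.
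\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 93E15, 52A20, 91G80\\

\noindent{\bf Keywords:} $\kappa$-ambiguity, multidimensional Brownian motion, worst case measure, recurrence, stationary distribution.

\section{Introduction}

A decision maker who is unsure about the drift of the underlying factors, and averse to this ambiguity, evaluates a timing policy under the least favorable of her priors. That prior depends on the exercise payoff, and it may describe dynamics quite unlike those of the reference model. Whether it confines the factors or lets them wander off is one of the most basic questions about the beliefs on which she acts.

The multiple priors model is due to Gilboa and Schmeidler (1989). Chen and Epstein (2002) formulated it in continuous time, and their leading example, $\kappa$-ignorance, bounds the distortion of each drift coordinate separately. Nishimura and Ozaki (2007) applied the model to irreversible investment. Riedel (2009), Cheng and Riedel (2013), Bayraktar and Yao (2014), and Nutz and Zhang (2015) developed the general theory of stopping under multiple priors. Christensen (2013) determined the worst case measures for linear diffusions, and Alvarez E.\ and Christensen (2019a) treated homogeneous payoffs of two geometric Brownian motions. Our starting point is Alvarez E.\ and Christensen (2019b). They considered Brownian motion with distortions in a Euclidean ball and payoffs depending on one linear combination of the factors or on their radial part. They found that the resulting one-dimensional worst case diffusions have stationary distributions, and they suggested that ambiguity can be stabilizing. They also proposed for further study a planar problem with a square in place of the ball, where no reduction of dimension is available.

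The aim of this study is to determine the scope of this stabilization for convex coercive payoffs of polynomial growth, without any symmetry of the payoff. We obtain three answers.
\begin{itemize}
\item An ambiguity set gives recurrence for all such payoffs exactly when it is symmetric about the origin ($d=2$) or a centered ellipsoid ($d\ge3$). Otherwise the worst case diffusion can escape at linear speed (Theorem \ref{sets}). For large discount rates, the instability can already occur before exercise (Theorem \ref{harm}).
\item A positively homogeneous payoff gives a stationary distribution for all ambiguity sets exactly when it has no kink away from the origin (Theorem \ref{payoffs}).
\item For a symmetric planar ambiguity set, all homogeneous payoffs give a stationary distribution below an explicit critical discount rate, and some do not above it (Theorem \ref{crit}).
\end{itemize}

The worst case drift is a normalized steepest descent direction for the value function, so there are related findings in optimization. Karimireddy et al.\ (2019) showed that sign descent can stall on a piecewise linear convex function; see also Parshakova et al.\ (2026) and Richt\'arik and Qian (2026). Myopic policies can likewise destabilize queueing networks (see Meyn, 2009). In our problem the function being descended solves an obstacle problem, and the dynamics carry noise of a fixed size. The critical discount rate arises from the interaction of these two features. From convex geometry we borrow the characterization of Euclidean spaces by Kakutani (1939) and the antinorm of a normed plane (see Martini and Swanepoel, 2006).

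Section 2 sets up the problem. Section 3 classifies the ambiguity sets and Section 4 the payoffs. Section 5 treats the critical discount rate, and Section 6 concludes.

\section{Underlying Dynamics and the Worst Case Diffusion}

Let $d\ge2$ and $r>0$. An \emph{ambiguity set} is a compact convex set $\Theta\subset\R^d$ with the origin in its interior. Put
\[
\sigma(p)=\max_{\theta\in\Theta}\theta\cdot p,\qquad \Theta(p)=\{\theta\in\Theta:\theta\cdot p=\sigma(p)\},
\]
and fix $k_0,k>0$ with $k_0|p|\le\sigma(p)\le k|p|$. The map $p\mapsto\Theta(p)$ has a closed graph. We write $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $c,C$ denote positive constants that may change from line to line.

For a progressively measurable $\Theta$-valued process $\theta$, let $\mathbb Q^\theta_x$ be the measure on path space under which
\[
X_t=x-\int_0^t\theta_s\,ds+W^\theta_t
\]
with a standard Brownian motion $W^\theta$. The reference measure is $\mathbb P=\mathbb Q^0$. The stopping problem is
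\[
V(x)=\sup_\tau\inf_\theta \mathcal J_x(\tau,\theta),\qquad
\mathcal J_x(\tau,\theta)=\E_x^\theta\big[e^{-r\tau}F(X_\tau)\mathbf 1_{\{\tau<\infty\}}\big].
\]
We denote by $\cF$ the class of convex payoffs $F\ge0$ of polynomial growth with $F(x)\to\infty$ as $|x|\to\infty$. The subclass $\cF_h$ consists of those that are positively homogeneous of some degree $m\ge1$. Let $\mathcal C=\{V>F\}$ be the continuation region, let $\tau^*$ be the first exit time from it, and put
\[
\cH u=\tfrac12\Delta u-\sigma(\nabla u)-ru .
\]

For $u\in C^1(\R^d)$, a \emph{$u$-diffusion} is a solution of
\begin{equation}\label{sde}
dX_t=-\theta^*(X_t)\,dt+dW_t,\qquad \theta^*(x)\in\Theta(\nabla u(x)),
\end{equation}
where $\theta^*$ is a Borel selection. The equation has a unique strong solution (Veretennikov, 1981), and its generator is $\cL=\frac12\Delta-\theta^*\cdot\nabla$. A \emph{worst case diffusion} is a $V$-diffusion. All our statements hold for every selection and every starting point.

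The first lemma justifies this terminology. Its proof is the usual penalization argument (cf.\ Bensoussan and Lions, 1982). For the elliptic theory used in this paper we refer to Gilbarg and Trudinger (2001).

\begin{lemma}\label{value}
Let $F\in\cF$ satisfy $F\le C\langle x\rangle^m$. Then $V$ is convex, $F\le V\le C\langle x\rangle^m$, and $V\in W^{2,p}_{loc}$ for all $p<\infty$. Moreover, $\cH V\le0$ a.e., with equality on $\mathcal C$, and
\begin{equation}\label{saddle}
\mathcal J_x(\tau,\theta^*(X))\le V(x)\le \mathcal J_x(\tau^*,\theta)\quad\text{for all }\tau\text{ and }\theta .
\end{equation}
Finally, $V\le u$ for every $C^2$ function $u\ge F$ with $\cH u\le0$.
\end{lemma}

\begin{proof}
Let $F_j$ be the mollification of $F$ at scale $1/j$. For large $A$ and $B$, the function $\bar v=A(B+|x|^2)^{m/2}$ dominates all $F_j$ and satisfies $\cH\bar v\le0$. On the ball $B(0,j)$ let $v_j$ solve
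\[
\cH v_j+j(F_j-v_j)^+=0
\]
with boundary values $\bar v$. The nonlinearity is Lipschitz and decreasing in $v_j$, so there is a classical solution and comparison applies.

Choose $\Phi=A'\langle x\rangle^m$ with $\Phi\ge2(k|\nabla F_j|+rF_j)$ for all $j$. Since $\Delta F_j\ge0$, we have $\cH(F_j-\Phi/j)\ge-\Phi$ for large $j$. Thus $F_j-\Phi/j$ is a subsolution, and
\[
F_j-\Phi/j\le v_j\le\bar v,\qquad -\Phi\le\cH v_j\le0 .
\]
By interior estimates, a subsequence converges in $C^1_{loc}$ and weakly in $W^{2,p}_{loc}$. The limit $v$ satisfies $F\le v\le\bar v$ and $\cH v\le0$, with equality on $\{v>F\}$.

By the It\^o formula for $W^{2,p}$ functions (Krylov, 1980), $e^{-rt}v(X_t)$ has drift
\[
e^{-rt}\big(\cH v+\sigma(\nabla v)-\theta_t\cdot\nabla v\big)(X_t)
\]
under $\mathbb Q^\theta_x$. This is nonnegative until $X$ leaves $\{v>F\}$, and it is always nonpositive if $\theta_t\in\Theta(\nabla v(X_t))$. As $\sup_te^{-rt/2}\bar v(X_t)$ is integrable, we obtain \eqref{saddle} for $v$. Hence $v=V$. The same supermartingale argument, applied to $u$, gives the last claim.

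Since \eqref{sde} has a strong solution, the argument also works on a fixed Brownian probability space. There it yields
\[
V(x)=\inf_\theta\sup_\tau\E\Big[e^{-r\tau}F\Big(x+W_\tau-\int_0^\tau\theta_s\,ds\Big)\mathbf 1_{\{\tau<\infty\}}\Big].
\]
The supremum is jointly convex in $(x,\theta)$, so $V$ is convex.
\end{proof}

Where $\nabla u(x)\ne0$, put $\rho_u(x)=x\cdot\nabla u(x)/|\nabla u(x)|$. For convex $u$, the gradient inequality gives
\begin{equation}\label{rho}
u\le u(x)\text{ on }B(0,R)\quad\Longrightarrow\quad\rho_u(x)\ge R .
\end{equation}

\begin{lemma}\label{growth}
(A) If $F\in\cF$, then $\rho_V(x)\ge|x|^\gamma$ for some $\gamma>0$ and all large $|x|$.\\
(B) If $F\in\cF_h$ has degree $m$, then $V-F\le C|x|^{m-2}$ for large $|x|$. If $|x_j|\to\infty$ and $x_j/|x_j|\to e$, then $|x_j|^{1-m}\nabla V(x_j)$ is bounded and its limit points lie in the subdifferential $\partial F(e)$.
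\end{lemma}

\begin{proof}
For large $|x|$ we have $c|x|\le V(x)\le C|x|^m$, so \eqref{rho} applies with $R=c|x|^{1/m}$. This proves (A).

In (B), convexity shows that $V$ and $F$ have Lipschitz constant $O(|x|^{m-1})$ on $B(x,1)$. On the part of this ball lying in $\mathcal C$ we have $\Delta V\ge2rF\ge c|x|^m$. If $B(x,\eta)\subset\mathcal C$ with $\eta\le1$, the divergence theorem therefore gives $\eta\le C/|x|$. So $V-F$ vanishes within distance $C/|x|$ of $x$, and the bound follows. In particular $\lambda^{-m}V(\lambda\,\cdot)\to F$ locally uniformly as $\lambda\to\infty$. The last claim follows by passing to the limit in the gradient inequality.
\end{proof}

We use the following classical facts about Brownian motion with a bounded Borel drift (Bhattacharya, 1978; Arapostathis et al., 2012, Section 2.6). The process is either \emph{recurrent}, meaning that it hits every ball a.s., or \emph{transient}, meaning that $|X_t|\to\infty$ a.s. It has a stationary distribution if and only if it is \emph{positive recurrent}, meaning that hitting times of balls have finite mean. The stationary distribution is then unique and has full support. A recurrent process without one is \emph{null recurrent}.

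\begin{lemma}\label{lyap}
Let $\Psi$ be continuous, $C^2$ outside a compact set, and tend to $\infty$ as $|x|\to\infty$.\\
(A) If $\cL\Psi\le0$ for large $|x|$, the process is recurrent.\\
(B) If $\limsup_{|x|\to\infty}\cL\Psi<0$, it is positive recurrent.\\
(C) If $\liminf_{|x|\to\infty}\cL\Psi>0$ and $|\nabla\Psi|^2\le C\Psi$ for large $|x|$, it is not positive recurrent.
\end{lemma}

\begin{proof}
Parts (A) and (B) are the standard Lyapunov criteria. Part (C) is a criterion of the type introduced by Lamperti (1963). Fix a large $R_0$, so that $\cL\Psi\ge a>0$ on $\{\Psi\ge R_0\}$. Let $\chi\in C^2$ vanish below $R_0$. Let $\chi'$ increase to $1$ on $[R_0,R_0+1]$, equal $1$ on $[R_0+1,R]$, decrease to $0$ on $[R,2R]$ with $\chi''\ge-2/R$, and vanish afterwards. A stationary distribution $\pi$ would satisfy
\[
0=\int\cL\chi(\Psi)\,d\pi\ge a\,\pi(R_0+1\le\Psi\le R)-C\,\pi(\Psi\ge R).
\]
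Letting $R\to\infty$ contradicts its full support.
\end{proof}

\section{Ambiguity Sets Stabilizing Every Convex Payoff}

We call $\Theta$ \emph{balanced} if $d=2$ and $\Theta=-\Theta$, or if $d\ge3$ and $\Theta$ is an ellipsoid centered at the origin. We first show that balanced sets lead to recurrence.

\begin{lemma}\label{rec}
Let $u\in C^1$ satisfy $\rho_u(x)\ge|x|^\gamma$ for some $\gamma>0$ and all large $|x|$. If $\Theta$ is a centered ellipsoid, the $u$-diffusion is positive recurrent. If $d=2$ and $\Theta=-\Theta$, it is recurrent.
\end{lemma}

\begin{proof}
If $\Theta=\{\theta:\theta\cdot Q^{-1}\theta\le1\}$, then $\theta^*=Q\nabla u/\sigma(\nabla u)$. Hence
\[
\cL(x\cdot Q^{-1}x)\le\operatorname{tr}Q^{-1}-2\rho_u(x)/k\to-\infty ,
\]
and Lemma \ref{lyap}(B) applies.

Now let $d=2$ and $\Theta=-\Theta$. Let $J$ be the counterclockwise rotation by $\pi/2$, so that $\det(a,b)=Ja\cdot b$. Consider the antinorm $N(y)=\sigma(Jy)$. For a.e.\ $y$ the set $\Theta(Jy)$ is a single point $T(y)$, and then $\nabla N(y)=J^\top T(y)$ and $\theta\cdot\nabla N(y)=\det(\theta,T(y))$.

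For $\theta\in\Theta(p)$ and $\vartheta\in\Theta(Jy)$, the Binet--Cauchy identity reads
\[
(p\cdot y)\det(\theta,\vartheta)=\sigma(p)\sigma(Jy)-(p\cdot\vartheta)(Jy\cdot\theta).
\]
The right side is nonnegative because $\Theta=-\Theta$. Therefore
\begin{equation}\label{det}
\det(\theta,\vartheta)\ge0\quad\text{if }\theta\in\Theta(p),\ \vartheta\in\Theta(Jy)\text{ and }p\cdot y>0.
\end{equation}
So the drift never increases $N$. It need not decrease $N$ strictly, and we must compare it with the curvature of $N$.

Fix $x$ with $|x|$ large. Put $\theta=\theta^*(x)$ and $B_x=B(x,k_0\rho_u(x)/(4k))$, and choose $\epsilon=\pm1$ with $\epsilon\theta\cdot Jx\ge0$. For a.e.\ $y\in B_x$ we have $\nabla u(x)\cdot y>0$ and
\[
T(y)\cdot Jx\ge\sigma(Jx)-2k|y-x|\ge k_0|x|/2 .
\]
Thus $\det(\theta,T(y))\ge0$ and $|T(y)+\epsilon\theta|\ge k_0/2$.

Unit vectors satisfy $|a-b||a+b|=2|\det(a,b)|$, and the radial projection of $\partial\Theta$ onto the unit circle is odd and bi-Lipschitz. It follows that $|T(y)-\epsilon\theta|\le K\det(\theta,T(y))$ on $B_x$, where $K$ depends only on $\Theta$.

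Let $\zeta$ be the probability density proportional to $e^{-\langle y\rangle/K}$, so that $|\nabla\zeta|\le\zeta/K$. Define
\[
\phi=N*\zeta,\qquad I(x)=\int_{B_x}\det(\theta,T(y))\,\zeta(x-y)\,dy\ \ge0 .
\]
Then $\theta\cdot\nabla\phi(x)=I(x)+O(e^{-c|x|^\gamma})$ and
\begin{equation}\label{L1}
\int|T(y)-\epsilon\theta|\,\zeta(x-y)\,dy\le KI(x)+O(e^{-c|x|^\gamma}).
\end{equation}
Since $\nabla\zeta$ has integral zero,
\[
\Delta\phi(x)=\int J^\top(T(y)-\epsilon\theta)\cdot\nabla\zeta(x-y)\,dy\le I(x)+O(e^{-c|x|^\gamma}).
\]
Consequently
\begin{equation}\label{Lphi}
\cL\phi(x)\le-\tfrac12I(x)+O(e^{-c|x|^\gamma}).
\end{equation}
The function $\phi$ is convex and $N\le\phi\le N+C$, so $|\nabla\phi|\ge k_0/2$ for large $|x|$. Hence $\cL\log\phi=\cL\phi/\phi-|\nabla\phi|^2/(2\phi^2)$ is negative for large $|x|$, and Lemma \ref{lyap}(A) applies.
\end{proof}

For any other set there are gradients that surround the origin although their worst case responses all lie in one open half-space.

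\begin{lemma}\label{geom}
If $\Theta$ is not balanced, there are distinct unit vectors $p_1,\dots,p_M$ and a unit vector $\ell$ such that
\begin{equation}\label{bad}
\max_ip_i\cdot x>0\ \text{ for all }x\ne0,\qquad \ell\cdot\theta>0\ \text{ for all }\theta\in\textstyle\bigcup_i\Theta(p_i).
\end{equation}
\end{lemma}

\begin{proof}
We assume that no such vectors exist and show that $\Theta$ is balanced. Let $\mathcal D$ be the set of points where $\sigma$ is differentiable. It has full measure, and $\Theta(p)=\{\nabla\sigma(p)\}$ on it. For each unit vector $\ell$ there is a unit vector $x_\ell$ with
\[
\ell\cdot\nabla\sigma(p)\le0\quad\text{for all }p\in\mathcal D\text{ with }p\cdot x_\ell>0 .
\]
Otherwise the sets $\{x:p\cdot x>0\}$ with $p\in\mathcal D$ and $\ell\cdot\nabla\sigma(p)>0$ would cover the sphere, and a finite subcover would give \eqref{bad}.

Call a subspace \emph{good} if it is the range of a linear projection mapping $\Theta$ into itself. We claim that every hyperplane $\ell^\perp$ is good. Such projections form a compact set, so it suffices to treat a dense set of $\ell$. We may thus assume that $\ell\cdot\nabla\sigma\ne0$ on a fixed countable dense subset of $\mathcal D$. The half-spaces $\{p\cdot x_\ell>0\}$ and $\{p\cdot x_{-\ell}>0\}$ are then disjoint, so $x_{-\ell}=-x_\ell$. Also $\ell\cdot x_\ell<0$, because $\ell\cdot\nabla\sigma(p)>0$ for $p\in\mathcal D$ near $\ell$.

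Along each line with direction $\ell$, the function $\sigma$ is therefore nonincreasing up to the hyperplane $x_\ell^\perp$ and nondecreasing afterwards. If $\Pi$ is the projection onto $x_\ell^\perp$ along $\ell$, this says that $\sigma\circ\Pi\le\sigma$. Equivalently, $\Pi^\top\Theta\subset\Theta$. The range of $\Pi^\top$ is $\ell^\perp$, which proves the claim.

All subspaces are now good, by downward induction. Indeed, let $P$ be such a projection onto $Y$, and let $Z$ have codimension one in $Y$. Take such a projection $P'$ onto the hyperplane $Z\oplus\ker P$. Then $PP'$ is a projection onto $Z$ that maps $\Theta$ into itself.

Since lines are good, $\Theta$ has parallel supporting hyperplanes at the two ends of every chord through the origin. The radial function $\varrho$ of any planar section through the origin is Lipschitz, and it follows that $(\log\varrho)'(\alpha+\pi)=(\log\varrho)'(\alpha)$ a.e. Thus $\varrho(\alpha+\pi)/\varrho(\alpha)$ is constant, and by periodicity the constant is $1$. Hence $\Theta=-\Theta$.

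Finally, Kakutani (1939) proved that a normed space of dimension at least three is Euclidean if each of its nonzero closed subspaces is the range of a projection of norm one. For $d\ge3$ we apply this to the norm with unit ball $\Theta$.
\end{proof}

Suppose that \eqref{bad} holds. By the closed graph property there are $a\in(0,k]$ and $\delta>0$ such that
\begin{equation}\label{near}
\ell\cdot\theta\ge a\quad\text{if }\theta\in\Theta(p)\text{ and $p\neq0$ makes an angle at most $\delta$ with some }p_i .
\end{equation}
Put $\eta=a/(16M^2k^2)$. Let $g_0\ge0$ be smooth and convex, with $|g_0'|\le2\eta$ and with $g_0''\ge1$ on $[-\eta,\eta]$. Given at most $M^2$ unit vectors $\nu_j$, define
\[
S=\bigcup_j\{x:|\nu_j\cdot x|\le\eta\},\qquad \Psi_0(x)=-\ell\cdot x+4k\sum_jg_0(\nu_j\cdot x).
\]
The function $\Psi_0$ is Lipschitz and unbounded above. For $\theta\in\Theta$ we have $\frac12\Delta\Psi_0-\theta\cdot\nabla\Psi_0\ge\ell\cdot\theta+2k\mathbf 1_S-a/2$. Thus
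\begin{equation}\label{escape}
\tfrac12\Delta\Psi_0(x)-\theta\cdot\nabla\Psi_0(x)\ge a/2\quad\text{if }x\in S\text{ or }\ell\cdot\theta\ge a .
\end{equation}
We can now classify the ambiguity sets.

\begin{theorem}\label{sets}
(A) If $\Theta$ is balanced, the worst case diffusion is recurrent for every $F\in\cF$ and every $r>0$. If $\Theta$ is a centered ellipsoid, it is positive recurrent.\\
(B) If $\Theta$ is not balanced, there is a piecewise linear payoff $F\in\cF_h$ such that, for every $r>0$, the worst case diffusion satisfies
\begin{equation}\label{speed}
\liminf_{t\to\infty}|X_t|/t>0\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Part (A) follows from Lemmas \ref{growth}(A) and \ref{rec}.

For (B), let $F(x)=\max_ip_i\cdot x$, and let the $\nu_j$ be the normalized differences $p_i-p_{i'}$, $i\ne i'$. If $x\notin S$, there is an $i$ with $F(y)=p_i\cdot y$ on $B(x,\eta)$. On this ball $V-F$ is convex and nonnegative, so
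\[
|\nabla V(x)-p_i|\le\eta^{-1}\sup_{B(x,\eta)}(V-F).
\]
The right side tends to zero as $|x|\to\infty$, by Lemma \ref{growth}(B). Now \eqref{near} and \eqref{escape} give $\cL\Psi_0\ge a/2$ outside a ball $B$.

For small $\lambda>0$, the process $e^{-\lambda\Psi_0(X_t)}$ is a supermartingale until $X$ hits $B$. If $\Psi_0(x)>\sup_B\Psi_0$, the probability of hitting $B$ from $x$ is thus less than one. The diffusion is therefore transient, and it spends only a finite time in $B$. The martingale part of $\Psi_0(X_t)$ is $o(t)$ a.s., so $\liminf\Psi_0(X_t)/t\ge a/2$. As $\Psi_0$ is Lipschitz, \eqref{speed} follows.
\end{proof}

By Theorem \ref{sets}, stationarity under a Euclidean ball requires no symmetry of the payoff. It is, however, sensitive to the ambiguity set. For instance, a small nonzero reference drift moves the center of the ball away from the origin and places the problem in case (B).

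\subsection{A Basket Payoff under Coordinatewise Ambiguity}

Let $\Theta=[-\kappa,\kappa]^d$ with $d\ge3$, and let
\[
F(x)=x_1+\dots+x_d+(d+1)\max(0,-x_1,\dots,-x_d).
\]
This is the maximum of the linear functions with gradients $p_0=(1,\dots,1)$ and $p_i=p_0-(d+1)e_i$, where $e_i$ is the $i$th coordinate vector. These gradients span $\R^d$ and sum to zero. Their worst case responses are $\kappa p_0$ and $\kappa(p_0-2e_i)$, with coordinate sums $\kappa d$ and $\kappa(d-2)$. So \eqref{bad} holds with $\ell=p_0/\sqrt d$.

The proof of Theorem \ref{sets}(B) does not use the lengths of the $p_i$. Hence \eqref{speed} holds for all $\kappa>0$ and $r>0$. The payoff $F(X_t)$ grows linearly in time along the worst case diffusion, whereas it is $o(t)$ under $\mathbb P$.

\subsection{Worst Case Dynamics before Exercise}

The choice of prior after $\tau^*$ does not affect the payoff of the optimal policy. One may therefore ask whether the instability is only a feature of the stopping region. To answer this, let $\mathcal U_r$ be the class of positive convex $C^2$ solutions of $\cH U=0$ on $\R^d$ that tend to $\infty$ at infinity. These are multidimensional analogues of the functions that generate the worst case measures in Christensen (2013) and Alvarez E.\ and Christensen (2019b).

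For $U\in\mathcal U_r$ consider the digital payoff $\mathbf 1_{\{U\ge e^R\}}$. Under every prior it is optimal to stop at $\tau_R=\inf\{t:U(X_t)\ge e^R\}$. The worst case measures at the origin are therefore the minimizers of $\E_0^\theta[e^{-r\tau_R}]$.

\begin{theorem}\label{harm}
(A) If $\Theta$ is balanced, the $U$-diffusion is recurrent for every $r>0$ and every $U\in\mathcal U_r$. It is positive recurrent if $\Theta$ is a centered ellipsoid.\\
(B) If $\Theta$ is not balanced and $r$ is sufficiently large, there is $U\in\mathcal U_r$ whose diffusion satisfies \eqref{speed}. Moreover, for all large $R$ and every worst case measure $\mathbb Q^\theta_0$ of the digital payoff,
\[
\E^\theta_0[\tau_R]\le CR,\qquad\text{whereas}\qquad\E_0^{\mathbb P}[\tau_R]\ge cR^2 .
\]
\end{theorem}

\begin{proof}
(A) Put $L=\log U$. Harnack's inequality for the equation $\cL U=rU$ gives $L\le C\langle x\rangle$. For large $|x|$ we thus have $U\le U(x)$ on $B(0,cL(x))$, and \eqref{rho} gives $\rho_U(x)\ge cL(x)$.

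By convexity, $U\le U(x)$ also on $B(x/2,cL(x)/2)$. Since $\Delta U\ge2rU$, comparison with the radial solution of $\Delta v=2rv$ on this ball yields $L(x/2)\le(1-c')L(x)$ for some $c'\in(0,1)$. Iterating, we find that $L(x)$ grows at least like a positive power of $|x|$. Lemma \ref{rec} applies.

(B) We construct $U$ between barriers made of sums of exponentials, a device used for traveling graphs by Monneau et al.\ (2013). Put
\[
q_i=\Big(\sigma(p_i)+\sqrt{\sigma(p_i)^2+2r}\Big)p_i,\qquad
f=\sum_ie^{q_i\cdot x},\qquad \bar U=\Big(\sum_ie^{q_i\cdot x/2}\Big)^2 .
\]
Then $\cH e^{q_i\cdot x}=0$, and $\cH f\ge0$ because $\sigma$ is sublinear. Let $\lambda_i$ be proportional to $e^{q_i\cdot x/2}$ with $\sum\lambda_i=1$. Direct computation gives
\begin{align*}
\frac{\cH\bar U}{\bar U}&=\sum_i\lambda_i\sigma(q_i)-\sigma\Big(\sum_i\lambda_iq_i\Big)-\frac18\sum_{i,j}\lambda_i\lambda_j|q_i-q_j|^2\\
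&\le\sum_{i,j}\lambda_i\lambda_j|q_i-q_j|\Big(k-\frac{|q_i-q_j|}8\Big).
\end{align*}
As $|q_i-q_j|\ge\sqrt{2r}\,|p_i-p_j|$, we have $\cH\bar U\le0$ for large $r$.

Let $V_j$ be the value for the payoff $\inf_y\{f(y)+j|x-y|\}$, which belongs to $\cF$. By Lemma \ref{value}, $V_j$ increases to a convex function $U$ with $f\le U\le\bar U$. The bounds $0\le\Delta V_j\le2\sigma(\nabla V_j)+2rV_j$ give convergence in $C^1_{loc}$ and weak convergence in $W^{2,p}_{loc}$. So $\cH U\le0$, with equality on $\{U>f\}$. Almost everywhere on $\{U=f\}$ we have $\cH U=\cH f\ge0$. Hence $\cH U=0$, and $U\in\mathcal U_r$ by elliptic regularity. With $G(x)=\max_iq_i\cdot x$ we have
\begin{equation}\label{sandwich}
e^G\le U\le M^2e^G .
\end{equation}

Let the $\nu_j$ be the normalized differences of the $q_i$. If $x\notin S$, there is an $i$ with $G(y)=q_i\cdot y$ on $B(x,\eta)$. Put $\varepsilon=2\log M/(\eta\sqrt{2r})$. For every unit vector $y$ with $p_i\cdot y>\varepsilon$, the bounds \eqref{sandwich} give $U(x-\eta y)<U(x)$, and so $y\cdot\nabla U(x)>0$. The angle between $\nabla U(x)$ and $p_i$ is therefore at most $\arcsin\varepsilon$, which is less than $\delta$ for large $r$. Thus the inequality in \eqref{escape} holds for all $x$ and all $\theta\in\Theta(\nabla U(x))$, and \eqref{speed} follows as before.

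By \eqref{sandwich}, the set $\{U<e^R\}$ lies between two centered balls with radii of order $R$. This gives the bound under $\mathbb P$. It\^o's formula gives
\[
e^R\,\E_0^\theta[e^{-r\tau_R}]=U(0)+\E_0^\theta\int_0^{\tau_R}e^{-rt}\big(\sigma(\nabla U)-\theta_t\cdot\nabla U\big)(X_t)\,dt .
\]
So a measure is a worst case exactly when $\theta_t\in\Theta(\nabla U(X_t))$ for a.e.\ $t<\tau_R$, almost surely. For such a measure, \eqref{escape} yields
\[
\frac a2\,\E^\theta_0[\tau_R]\le\sup_{\{U\le e^R\}}\Psi_0-\Psi_0(0)\le CR .\qedhere
\]
\end{proof}

In case (B), the prior that minimizes the expected discount factor makes the expected wait shorter by an order of magnitude. This conclusion concerns only the continuation region and involves no convention about the prior after exercise.

\section{Payoffs Stabilized by Every Ambiguity Set}

We now fix the payoff and let the ambiguity set vary. The payoffs in Theorem \ref{sets}(B) have kinks. Among homogeneous payoffs, kinks are exactly what can prevent stationarity.

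\begin{theorem}\label{payoffs}
Let $F\in\cF_h$.\\
(A) If $F$ is differentiable on $\R^d\setminus\{0\}$, the worst case diffusion is positive recurrent for every ambiguity set and every $r>0$.\\
(B) Otherwise there is an ambiguity set, which can be taken to be a noncentered ellipsoid, such that the worst case diffusion has no stationary distribution for any $r>0$.
\end{theorem}

\begin{proof}
Let $m$ be the degree of $F$. The function $G=F^{1/m}$ is homogeneous of degree one and has convex sublevel sets, so it is convex.

(A) Here $G$ is $C^1$ away from the origin, and $\sigma(\nabla G)\ge2a$ for some $a>0$. Choose a positive function $\Psi$, smooth away from the origin and homogeneous of degree one, with $|\nabla\Psi-\nabla G|\le a/k$. If $|x_j|\to\infty$ and $x_j/|x_j|\to e$, Lemma \ref{growth}(B) shows that the limit points of $\theta^*(x_j)$ lie in $\Theta(\nabla G(e))$. Since $\Delta\Psi=O(1/|x|)$, we get $\limsup\cL\Psi\le-a$. Lemma \ref{lyap}(B) applies.

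(B) Choose $e$ with $G(e)=1$ at which $G$ has two distinct subgradients $p\pm q$. Then $p\cdot e=1$, $q\cdot e=0$ and $G(x)\ge p\cdot x+|q\cdot x|$. Put
\[
s=p\cdot x,\qquad y=x-se\in p^\perp,\qquad n=q\cdot y/|q| .
\]
For a number $b\in(0,1)$ to be chosen, let
\[
\Theta=\{(\xi-b)e+v:\ v\perp p,\ \xi^2+|v|^2\le1\}.
\]
Write $\theta^*(x)=(\xi-b)e+v$. Then $v$ is the orthogonal projection of $\nabla V(x)$ onto $p^\perp$, divided by a normalizing factor $\omega(x)$ comparable to $|\nabla V(x)|$. By Lemma \ref{growth}(B), for large $|x|$ the ratio $\omega/G^{m-1}$ lies between two positive constants that do not depend on $b$ or $r$. For large $s$, convexity and the same lemma give
\[
\omega\,y\cdot v=y\cdot\nabla V(x)\ge V(x)-V(se)\ge G^m-s^m-Cs^{m-2}\ge|q||n|G^{m-1}-Cs^{m-2}.
\]
As $G\ge s$, the last term contributes only $O(1/s)$ to $y\cdot v$. Hence there are $c_1,C_1>0$, independent of $b$ and $r$, and a level $s_0$ such that
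\[
\cL|y|^2=\tfrac12\Delta|y|^2-2y\cdot v\le C_1-c_1|n|\quad\text{on }\{s\ge s_0\}.
\]
Since $\xi\le1-|v|^2/2$, we also have
\[
\cL s=b-\xi\ge\tfrac12|v|^2-(1-b),\qquad \cL\langle n\rangle\ge\tfrac12\langle n\rangle^{-3}-|v| .
\]
Choose $\beta>0$ so small that
\[
a=\inf_{n\in\R}\big\{\tfrac12\langle n\rangle^{-3}+\beta(c_1|n|-C_1)\big\}
\]
is positive, and set $b=1-a^2/2$. The function $\Psi=s+a(\langle n\rangle-\beta|y|^2)$ satisfies
\[
\cL\Psi\ge\tfrac12|v|^2-\tfrac12a^2+a(a-|v|)=\tfrac12(|v|-a)^2\ge0\quad\text{on }\{s\ge s_0\}.
\]
Moreover $\Psi\le s+C_2$ for a constant $C_2$, because $|n|\le|y|$.

Start the diffusion at $s_1e$ with $s_1>s_0+C_2$, and let $\tau$ be the hitting time of $\{s\le s_0\}$. Then
\[
s_1\le\E[\Psi(X_{t\wedge\tau})]\le\E[s(X_{t\wedge\tau})]+C_2 .
\]
If $\E[\tau]<\infty$, the boundedness of the drift implies $\E[s(X_{t\wedge\tau})]\to s_0$ as $t\to\infty$. This contradicts the choice of $s_1$. So $\E[\tau]=\infty$, and the diffusion is not positive recurrent.
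\end{proof}

Theorem \ref{payoffs} shows that positive definite quadratic payoffs give a stationary distribution under every ambiguity set. No piecewise linear payoff in $\cF_h$ has this property.

\section{Two Factors and the Critical Discount Rate}

In this section $d=2$ and $\Theta=-\Theta$. The worst case diffusion is recurrent by Theorem \ref{sets}, and we ask whether it has a stationary distribution. We keep the notation $J,N,T,\zeta,\phi,I$ from the proof of Lemma \ref{rec}, with $u=V$.

A \emph{corner} of $\Theta$ is a point $\vartheta$ whose cone of outer normals has nonempty interior. Its \emph{sector} is $\Sigma_\vartheta=\{x:\vartheta\in\Theta(Jx)\}$. On this sector $N(x)=\det(x,\vartheta)$, and different sectors have disjoint interiors.

Let $e$ be a unit vector in the interior of $\Sigma_\vartheta$. There are $u_1<u_2$ such that $e+uJe$ is normal at $-\vartheta$ exactly for $u\le u_1$, and normal at $\vartheta$ exactly for $u\ge u_2$. For $u\notin[u_1,u_2]$ it is interior to the respective normal cone.

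Let $\underline D(u)$ and $\overline D(u)$ be the minimum and maximum of $\det(\theta,\vartheta)$ over $\theta\in\Theta(e+uJe)$. These functions are lower and upper semicontinuous, respectively. They agree a.e.\ and vanish outside $[u_1,u_2]$. By \eqref{det} they are positive on $(u_1,u_2)$, since the determinant vanishes only for $\theta=\pm\vartheta$. Define
\begin{equation}\label{rc}
\Lambda(e)=\frac{N(e)^2}{|\vartheta|^2}\int_{u_1}^{u_2}\underline D(u)\,du,\qquad r_c(\Theta)=\inf_e\Lambda(e).
\end{equation}
The infimum runs over all unit vectors interior to some sector. In particular, $r_c(\Theta)=\infty$ exactly when $\Theta$ has no corner.

The discount rate enters through the width of the continuation region around a kink of the payoff. For a unit vector $e$ and a payoff of degree $m$, we use the coordinates
\[
x=se+nJe,\qquad w=\frac m{2rs},\qquad z=\frac nw .
\]
We write $[z]_b=\max(-b,\min(z,b))$.

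\begin{lemma}\label{profile}
Let $F\in\cF_h$ have degree $m$ and a kink at the unit vector $e$. Write
\[
\partial F(e)=\{mF(e)(e+uJe):|u-\bar u|\le b\},\qquad b>0 .
\]
Then, as $s\to\infty$ and $n/s\to0$,
\[
\frac{\nabla V(x)}{mF(e)s^{m-1}}=e+(\bar u+[z]_b)Je+o(1).
\]
\end{lemma}

\begin{proof}
For $y=y_1e+y_2Je$ put
\[
v_s(y)=\frac{V(se+wy)-F(se)}{mF(e)s^{m-1}w}-y_1-\bar uy_2,
\]
and define $f_s$ in the same way with $F$ in place of $V$. Then $f_s\to b|y_2|$ locally uniformly. By Lemma \ref{growth}(B) there is a constant $C$ such that, on each compact set, $0\le v_s-f_s\le C$ for large $s$. Furthermore, $\Delta v_s=\Delta V/(2rF(se))$. By Lemma \ref{value} this is at most $1+o(1)$, and it equals $1+o(1)$ on $\{v_s>f_s\}$.

Every subsequential limit $v$ is thus convex and satisfies $0\le v-b|y_2|\le C$. It follows that $v$ depends only on $y_2$ and that $|v'|\le b$. Also $0\le v''\le1$, with $v''=1$ where $v>b|y_2|$. Since $v$ is $C^1$, we have $v(0)>0$. The component of $\{v>b|y_2|\}$ containing $0$ is bounded, and on it $v$ is a parabola tangent to both branches of $b|y_2|$. This parabola is $(y_2^2+b^2)/2$. Hence $v'=[y_2]_b$ everywhere.

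Gradients of convex functions converge locally uniformly when the limit is $C^1$. This proves the claim for bounded $z$. For the remaining $z$, Lemma \ref{growth}(B) places the normalized gradient within $o(1)$ of the segment $\{e+uJe:|u-\bar u|\le b\}$. The claim then follows because $\partial V/\partial n$ is increasing in $n$.
\end{proof}

We next prepare a Lyapunov function adapted to this scale. Let $e$ be interior to $\Sigma_\vartheta$. Let $h$ be smooth and convex, with $h'=\pm1$ near $\pm\infty$, so that $\int h''=2$. Let $\chi$ be a smooth cutoff with small support that equals $1$ near zero. For $s>0$ put
\[
g(x)=|n|+\chi(n/s)\big(w\,h(z)-|n|\big).
\]
This function is $C^2$ with bounded gradient for large $|x|$, and it equals $|n|$ outside a narrow cone around $e$. Since $h-zh'$ and $z^2h''$ are bounded, its first two $s$-derivatives tend to zero at infinity. Away from the direction $e$, the difference $g-|n|$ and its first two derivatives tend to zero as well. For $\mu>0$ we obtain, as $s\to\infty$ and $n/s\to0$,
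\begin{equation}\label{key}
\begin{split}
\cL\big(\tfrac12\det(x,\vartheta)^2+\mu g\big)={}&\frac{\mu rs}m\,h''(z)-N(x)\det(\theta^*,\vartheta)\\
&+\tfrac12|\vartheta|^2-\mu h'(z)\,\theta^*\cdot Je+o(1).
\end{split}
\end{equation}
Here $N(x)/s\to N(e)=\vartheta\cdot Je$, and $\det(\theta^*,\vartheta)\ge0$ by \eqref{det}.

\begin{theorem}\label{crit}
Let $d=2$ and $\Theta=-\Theta$.\\
(A) If $F\in\cF_h$ has degree $m$ and $r<m\,r_c(\Theta)$, the worst case diffusion is positive recurrent. In particular, this holds for every $F\in\cF_h$ when $r<r_c(\Theta)$.\\
(B) If $r>r_c(\Theta)$, there is a piecewise linear $F\in\cF_h$ whose worst case diffusion is null recurrent.
\end{theorem}

\begin{proof}
(A) \emph{Step 1: the critical directions.} There is $c_0\in(0,1)$ such that $p\cdot e\ge c_0|p|$ for all unit vectors $e$ and all $p\in\partial F(e)$. Call a corner \emph{large} if its normal cone has angle at least $\arcsin c_0$. There are finitely many large corners.

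For a large corner $\vartheta$, the set $L_\vartheta=\Sigma_\vartheta\cap\{N=1\}$ is a segment parallel to $\vartheta$. We order it in the direction $\vartheta$, which is counterclockwise. Consider the compact sets
\[
E_\pm(\vartheta)=\{x\in L_\vartheta:\ \pm\vartheta\in\Theta(p)\text{ for some }p\in\partial F(x)\}.
\]
At a point of $E_\pm$ we have $\pm p\cdot\vartheta>0$. By monotonicity of $\partial F$, no point of $E_-$ comes strictly after a point of $E_+$.

If $x\in E_+$, then $J^\top p\in\Sigma_\vartheta$ and $\det(J^\top p,x)=p\cdot x>0$. So $x$ is not the first point of $L_\vartheta$. Likewise, the last point is not in $E_-$. Therefore either an interior point of $L_\vartheta$ strictly separates $E_-$ from $E_+$, or the two sets meet in a single interior point. In the second case we call the direction $e$ of that point \emph{critical}. At a critical direction $F$ has a kink, and $[u_1,u_2]\subset[\bar u-b,\bar u+b]$.

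Since $r<m\Lambda(e)$, for each critical $e$ we can choose $\mu$ with
\[
\mu N(e)>\tfrac12|\vartheta|^2,\qquad \frac{2\mu r}m<N(e)\int\underline D .
\]
By lower semicontinuity, we can then choose $h$ so that $h''$ has compact support in $(u_1-\bar u,u_2-\bar u)$ and
\begin{equation}\label{hchoice}
\frac{\mu r}m\,h''(z)<N(e)\,\underline D(\bar u+z)\quad\text{on that interval.}
\end{equation}

\emph{Step 2: the Lyapunov function.} For each large corner we define a V-shaped function $H$ on $L_\vartheta$. Its minimum is at the separating or critical point. It is smooth at a separating point, and it equals $\mu|n|$ near a critical point. We take it smooth elsewhere and steep enough that
\begin{equation}\label{slope}
\pm\,\partial_\vartheta H>\tfrac12|\vartheta|^2\quad\text{at all noncritical points of }E_\pm(\vartheta).
\end{equation}
This is consistent with the choice of $\mu$. By increasing the slopes near the ends, we arrange that $H$ has the same value at the endpoints of all these segments.

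Extend $H$ to $\R^2$, homogeneous of degree one. We do this so that it is smooth except for kinks along the critical rays and along rays shared by two large sectors. Near each critical ray, replace $\mu|n|$ by $\mu g$. Round off the kinks on shared rays within distance one of those rays, keeping the first two derivatives bounded. Call the result $\tilde H$, and put $\Psi=\frac12\phi^2+\tilde H$ for large $|x|$.

By Lemma \ref{lyap}(B), it suffices to rule out a sequence with $|x_j|\to\infty$ and $\liminf\cL\Psi(x_j)\ge0$. Given one, we may assume that $x_j/|x_j|\to e$ and $\theta^*(x_j)\to\theta$. By Lemma \ref{growth}(B), $\theta\in\Theta(p)$ for some $p\in\partial F(e)$.

\emph{Step 3: $e$ is not critical.} Then $\cL\tilde H(x_j)$ is bounded, and \eqref{Lphi} gives
\[
\cL(\tfrac12\phi^2)\le\tfrac12|\nabla\phi|^2-\tfrac12\phi I+o(1).
\]
Hence $I(x_j)\to0$. We may assume that the sign $\epsilon$ in \eqref{L1} is constant along the sequence. Then $T(x_j+\cdot)\to\vartheta:=\epsilon\theta$ in $L^1(\zeta)$, so $\vartheta\in\Theta(Je)$ and $|\nabla\phi(x_j)|\to|\vartheta|$.

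The point $\vartheta$ has the normals $Je$ and $\epsilon p$. It is therefore a large corner, and $e/N(e)\in E_\epsilon(\vartheta)$. On the sector of any other large corner, $T$ is a different constant, so the distance from $x_j$ to that sector tends to infinity. By \eqref{slope}, with the derivative taken from within $\Sigma_\vartheta$,
\[
\limsup\cL\Psi(x_j)\le\tfrac12|\vartheta|^2-\epsilon\,\partial_\vartheta H(e)<0 .
\]
This is a contradiction.

\emph{Step 4: $e$ is critical.} Near the direction $e$, the function $\phi-N$ and its first two derivatives are exponentially small. So $\cL\Psi$ is given by \eqref{key}. We may assume that $z_j\to z\in[-\infty,\infty]$. Lemma \ref{profile} gives $\theta\in\Theta(e+(\bar u+[z]_b)Je)$.

If $\bar u+z\in(u_1,u_2)$, then $\det(\theta,\vartheta)\ge\underline D(\bar u+z)$, and \eqref{hchoice} shows that $\cL\Psi(x_j)\to-\infty$.

If $\bar u+z\ge u_2$, then $h''(z_j)=0$ and $h'(z_j)=1$ for large $j$, and $\theta\ne-\vartheta$. If $\det(\theta,\vartheta)>0$, then again $\cL\Psi(x_j)\to-\infty$. Otherwise $\theta=\vartheta$, and
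\[
\limsup\cL\Psi(x_j)\le\tfrac12|\vartheta|^2-\mu N(e)<0 .
\]
The case $\bar u+z\le u_1$ is symmetric. Every case is contradictory, which proves (A).

(B) Choose $e$ with $\Lambda(e)<r$, and let $\vartheta$ be its corner. Take $b>\max(|u_1|,|u_2|)$ and
\[
F(x)=|s|+b|n| ,
\]
so that $m=1$ and $\bar u=0$. Choose $\mu>0$ with
\[
a:=\tfrac12|\vartheta|^2-\mu N(e)>0,\qquad 2\mu r>N(e)\int\overline D .
\]
By upper semicontinuity we can choose $h$ with $\mu rh''>N(e)\overline D$ on $[u_1,u_2]$. Extend $g$ by $g(-x)=g(x)$, and put $\Psi=\frac12\det(x,\vartheta)^2+\mu g$ for large $|x|$. Then $\Psi\to\infty$ and $|\nabla\Psi|^2\le C\Psi$ at infinity.

We claim that $\liminf\cL\Psi\ge a$. Consider a sequence tending to infinity with a limiting direction. By symmetry we may assume that $s\ge0$ along it.

Suppose first that the direction is not $e$. The limit points of $\nabla V$ then lie on the segment $\{te+\sgn(n)bJe:|t|\le1\}$, which is interior to the normal cone at $\sgn(n)\vartheta$. So eventually $\theta^*=\sgn(n)\vartheta$, and $\cL\Psi\to a$.

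If the direction is $e$, we may assume that $z$ converges in $[-\infty,\infty]$, and we use Lemma \ref{profile} and \eqref{key}. If the limit lies in $[u_1,u_2]$, then $\cL\Psi\to+\infty$ by the choice of $h$. Otherwise $\theta^*=\pm\vartheta$ eventually, and $\liminf\cL\Psi\ge a$ because $h''\ge0$ and $|h'|\le1$.

This proves the claim. Lemma \ref{lyap}(C) excludes positive recurrence, and Theorem \ref{sets}(A) gives recurrence.
\end{proof}

By Theorem \ref{crit}, a symmetric planar set without corners gives a stationary distribution for every payoff in $\cF_h$ and every discount rate. If the set has a corner, the outcome depends on the patience of the decision maker.

\subsection{Coordinatewise Ambiguity in the Plane}

Let $\Theta=[-\kappa,\kappa]^2$, as in Section 4.2 of Alvarez E.\ and Christensen (2019b). By symmetry it suffices to consider $e=(\cos\alpha,\sin\alpha)$ with $0<\alpha<\pi/2$. Then $\vartheta=\kappa(-1,1)$ and $N(e)=\kappa(\cos\alpha+\sin\alpha)$. Moreover $(u_1,u_2)=(-\tan\alpha,\cot\alpha)$, and $\underline D=2\kappa^2$ on this interval. Formula \eqref{rc} gives
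\[
\Lambda(e)=2\kappa^2\Big(1+\frac1{\sin2\alpha}\Big),\qquad r_c(\Theta)=4\kappa^2 .
\]
So every payoff in $\cF_h$ gives a stationary distribution when $r<4\kappa^2$. When $r>4\kappa^2$, the proof of part (B) with $\alpha=\pi/4$ shows that each of the spread payoffs
\[
F(x)=|x_1+x_2|+b\,|x_1-x_2|,\qquad b>1,
\]
gives a null recurrent diffusion. Up to a constant factor, these are the functions on which sign descent stalls in Counterexample 2 of Karimireddy et al.\ (2019). In the stopping problem, the option to wait rounds off the kink and creates a strip of width about $1/(rs)$ in which the drift points inward. The inequality $r<4\kappa^2$ says that this strip is wide enough to produce a stationary distribution.

\section{Conclusions}

We determined which ambiguity sets make the worst case diffusion recurrent for all convex coercive payoffs of polynomial growth. They are the sets symmetric about the origin when there are two factors, and the centered ellipsoids when there are more. In dimension three or higher, the two common specifications of drift ambiguity thus behave very differently. The ball always produces a stationary distribution, while the cube can produce escape at linear speed. For homogeneous payoffs we showed that only kinks can prevent stationarity, and for symmetric planar sets we computed the discount rate at which they begin to do so.

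Several questions remain open. Theorem \ref{crit} does not cover the boundary case $r=r_c(\Theta)$ or payoffs that are not homogeneous. Theorem \ref{harm}(B) requires a large discount rate, and we do not know whether this restriction is needed. Finally, Theorem \ref{payoffs}(B) excludes a stationary distribution but does not decide whether every kink can be made to cause transience.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alvarez E., L.\,H.\,R. and Christensen, S. (2019a). A solvable two-dimensional optimal stopping problem in the presence of ambiguity. arXiv:1905.05429.

Alvarez E., L.\,H.\,R. and Christensen, S. (2019b). A class of solvable multidimensional stopping problems in the presence of Knightian uncertainty. arXiv:1907.04046.

Arapostathis, A., Borkar, V.\,S., and Ghosh, M.\,K. (2012). \emph{Ergodic Control of Diffusion Processes}. Cambridge University Press.

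Bayraktar, E. and Yao, S. (2014). On the robust optimal stopping problem. \emph{SIAM J. Control Optim.} 52.

Bensoussan, A. and Lions, J.-L. (1982). \emph{Applications of Variational Inequalities in Stochastic Control}. North-Holland.

Bhattacharya, R.\,N. (1978). Criteria for recurrence and existence of invariant measures for multidimensional diffusions. \emph{Ann. Probab.} 6.

Chen, Z. and Epstein, L. (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70.

Cheng, X. and Riedel, F. (2013). Optimal stopping under ambiguity in continuous time. \emph{Math. Financ. Econ.} 7.

Christensen, S. (2013). Optimal decision under ambiguity for diffusion processes. \emph{Math. Methods Oper. Res.} 77.

Gilbarg, D. and Trudinger, N.\,S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

Gilboa, I. and Schmeidler, D. (1989). Maxmin expected utility with non-unique prior. \emph{J. Math. Econom.} 18.

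Kakutani, S. (1939). Some characterizations of Euclidean space. \emph{Japan. J. Math.} 16.

Karimireddy, S.\,P., Rebjock, Q., Stich, S.\,U., and Jaggi, M. (2019). Error feedback fixes SignSGD and other gradient compression schemes. arXiv:1901.09847.

Krylov, N.\,V. (1980). \emph{Controlled Diffusion Processes}. Springer.

Lamperti, J. (1963). Criteria for stochastic processes II: passage-time moments. \emph{J. Math. Anal. Appl.} 7.

Martini, H. and Swanepoel, K.\,J. (2006). Antinorms and Radon curves. \emph{Aequationes Math.} 72.

Meyn, S. (2009). Stability and asymptotic optimality of generalized MaxWeight policies. \emph{SIAM J. Control Optim.} 47.

Monneau, R., Roquejoffre, J.-M., and Roussier-Michon, V. (2013). Travelling graphs for the forced mean curvature motion in an arbitrary space dimension. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 46.

Nishimura, K.\,G. and Ozaki, H. (2007). Irreversible investment and Knightian uncertainty. \emph{J. Econom. Theory} 136.

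Nutz, M. and Zhang, J. (2015). Optimal stopping under adverse nonlinear expectation and related games. \emph{Ann. Appl. Probab.} 25.

Parshakova, T., Khaled, A., Crawshaw, M., Garrigos, G., and Gower, R.\,M. (2026). Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.

Richt\'arik, P. and Qian, X. (2026). Broximal gradient descent in general norms: convergence without Fej\'er monotonicity. arXiv:2611.24645.

Riedel, F. (2009). Optimal stopping with multiple priors. \emph{Econometrica} 77.

Veretennikov, A.\,Yu. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.} 39.

\endgroup
\end{document}
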